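# Bayes-Optimal Image Recovery under Spatially Varying Generalised Gaussian Models: A Dimension-Free Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised Gaussian priors with a space-variant exponent lead to posteriors that are non-smooth and, for exponents below one, not log-concave. We determine the smallest achievable recovery error, and show how to reach it, when the degradation is strong. This means that the largest diagonal entry $\varepsilon$ of the resolution matrix of the Wiener filter is below a constant depending only on the range of the exponents. The operator, the image size and the noise level are otherwise arbitrary, and the noise may vanish. Firstly, we expand the posterior mean and the posterior marginals to all orders in $\varepsilon$, with dimension-free remainders. This gives an explicit formula for the Bayes risk up to $O(\varepsilon^4)$. Secondly, we give an algorithm that comes within $\eta$ of the Bayes risk at every pixel with $O(\eta^{-2})$ Wiener filterings, for any $\eta\ge\exp(-\varepsilon^{-\gamma})$, where $\gamma>0$ is a constant. Finally, for a low-pass blur of width $w$, we show that an unknown shape map becomes usable when its regions reach a side length of order $w^3$.

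**Keywords:** Image recovery; Space-variant regularisation; Bayes risk; Wiener filter; Leverage scores; Image segmentation

## 1 Introduction

Penalties of the form $\sum_i\vartheta_i|x_i|^{p_i}$ allow a sparsity assumption to change from one region of an image to another. In statistical terms, they describe independent pixels with generalised Gaussian distributions (GGD) whose shape and scale depend on position. In ultrasound imaging, these parameters characterise the tissue. In [2], the authors estimated them together with the image by Markov chain Monte Carlo, and a preconditioned Langevin sampler followed in [3]. In [1], Chouzenoux, Corbineau, Pesquet and Scrivanti replaced sampling by the minimisation of a joint Maximum a Posteriori (MAP) criterion. They proved that bounded sequences generated by their algorithm converge to a critical point.

These methods are judged by their mean squared error, with the Wiener filter as a baseline. Convergence to a critical point leaves three questions open. What is the smallest error that the model allows? Can it be reached at a cost comparable to linear filtering, despite non-convexity? When does it help to let the exponent vary?

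Exact Bayes risks are known for random operators: Gaussian matrices in [4, 5], and rotationally invariant matrices under a high-temperature condition in [6]. For deterministic operators, mean-field approximations were justified in [7, 8] when the off-diagonal part of $K^\top K/\sigma^2$ is small. Here $K$ is the operator and $\sigma^2$ the noise variance, so this excludes a blur observed with little noise. The scalar Bayes risk was expanded at low signal-to-noise ratio in [9]. In [10], conditional means were shown to be almost linear for most projections of fixed dimension. Polynomial approximations of Bayes estimators were studied for random matrix models in [11, 12]. In [13], the authors proved that least squares beats sparse estimation of GGD signals under strong Gaussian undersampling. Recently, [14] used Hermite statistics to estimate the prior under general designs. To our knowledge, no earlier result identifies the nonlinear gain in Bayes risk, or computes the Bayes estimator, for a general blur with a non-log-concave prior at low noise.

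In this paper, the small parameter is the *leverage* $\varepsilon=\max_iR_{ii}$, where $R$ is the resolution matrix of the Wiener filter. For a convolution with constant pixel variance, $\varepsilon$ is the effective fraction of frequencies that rise above the noise. It need not decrease with the image size. Let $X$ be the standardised image, $Z$ its Wiener estimate and $\kappa$ the map of excess kurtoses. The first terms of our expansion are

$$\mathbb E[X\mid y]\approx Z+\tfrac16(I-R)\big(\kappa_i(Z_i^3-3R_{ii}Z_i)\big)_{1\le i\le n},$$

with a mean squared remainder $O(\varepsilon^5)$ at each pixel.

A classical Edgeworth expansion cannot give this, because at fixed $\varepsilon$ the law of the data can be almost singular with respect to its Gaussian approximation. We rely instead on a new integration-by-parts inequality, which involves neither the dimension nor any derivative of the prior.

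Our contributions are (i) this inequality (Proposition 2); (ii) an expansion of all pixelwise posterior expectations to every order (Theorem 3); (iii) an algorithm whose number of filterings does not depend on the image size (Theorem 4); (iv) a formula for the Bayes risk (Theorem 5); and (v) the region size at which joint recovery and segmentation becomes possible (Theorem 8).

Section 2 sets out the model. Section 3 constructs and analyses the expansion. Section 4 applies it to image recovery, and Section 5 treats a joint deblurring/segmentation problem. Section 6 concludes.

## 2 Model Formulation

### 2.1 Observation Model

As in [1], we observe

$$y=Kx+\omega,\tag{1}$$

where $K\in\mathbb R^{m\times n}$ is a known non-zero matrix and $\omega\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. We allow $\sigma=0$.

### 2.2 Bayesian Model

We write $x_i=s_iX_i$, where the standard deviations $s_i>0$ are known and the $X_i$ are independent, with unit variance and densities $\mu_i$. We set $\kappa_i=\mathbb EX_i^4-3$.

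**Assumption 1.** There is an integer $B\ge1$ such that each $\mu_i$ is even, bounded by $B$ and non-increasing on $[0,+\infty)$. Moreover, for every integer $q\ge1$, the function $t\mapsto t^q\mu_i(t)$ is non-increasing on $[Bq^B,+\infty)$.

The standardised GGD of shape $p$ is proportional to $\exp(-|t/r_p|^p)$, where

$$r_p^2=\frac{\Gamma(1/p)}{\Gamma(3/p)},\qquad \kappa=\frac{\Gamma(5/p)\Gamma(1/p)}{\Gamma(3/p)^2}-3 .$$

Its product with $t^q$ decreases for $t\ge r_p(q/p)^{1/p}$. Assumption 1 therefore holds for every shape map with values in $[p_{\min},p_{\max}]\subset(0,+\infty)$, with $B$ depending only on this interval.

Assumption 1 is in force throughout. The letter $C$ and the notation $O(\cdot)$ refer to constants depending only on $B$. We write $\|\cdot\|$ for Euclidean norms of vectors and tensors and for operator norms, and $\|\cdot\|_r$ for $L^r$ norms of random variables.

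With $A=K\operatorname{diag}(s)$, define

$$W=A^\top(AA^\top+\sigma^2I)^{+},\quad Z=Wy,\quad R=WA,\quad \varepsilon=\max_iR_{ii}.\tag{2}$$

Then $0\preceq R\preceq I$, $\operatorname{Cov}Z=R$, and $\mathbb E(X_l-Z_l)^2=1-R_{ll}$. For a periodic convolution with transfer function $\hat k$ and constant $s$,

$$\varepsilon=\frac1n\sum_\xi\frac{s^2|\hat k(\xi)|^2}{s^2|\hat k(\xi)|^2+\sigma^2},$$

with $0/0=0$. If $s$ varies in $[s_-,s_+]$, then $\varepsilon$ is at most $(s_+/s_-)^2$ times this expression evaluated at $s_-$.

### 2.3 Whitened Model

Restricting to the range of $A$ if $\sigma=0$, we may assume that $\Sigma=AA^\top+\sigma^2I$ is invertible. Let $Y=\Sigma^{-1/2}y$, and let $v_1,\dots,v_n$ be the columns of $\Sigma^{-1/2}A$. Split each principal component of the whitened noise into many independent Gaussian parts of equal variance. We obtain, in law,

$$Y=\sum_{j=1}^NX_jv_j,\qquad\sum_{j=1}^Nv_jv_j^\top=I,\qquad\|v_j\|^2\le\varepsilon.\tag{3}$$

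The variables $X_{n+1},\dots,X_N$ are standard Gaussian, and they satisfy Assumption 1.

For all $i,j\le N$, put $R_{ij}=\langle v_i,v_j\rangle$, $Z_i=\langle v_i,Y\rangle$ and $\partial_i=\langle v_i,\nabla\rangle$. This extends (2); in matrix expressions, $R$ still denotes the $n\times n$ matrix. With sums over $j\le N$, we have

$$Z_i=\sum_jR_{ij}X_j,\quad\partial_i=\sum_jR_{ij}\partial_j,\quad\partial_jZ_i=R_{ij},\quad\sum_jR_{ij}^2=R_{ii}.\tag{4}$$

For $r\ge1$, the linear map $V_r:e_j\mapsto v_j^{\otimes r}$ satisfies

$$\|V_r\|\le\varepsilon^{(r-1)/2}.\tag{5}$$

For $r=1$ this follows from (3). For $r\ge2$, the Gram matrix $(R_{ij}^r)$ has absolute row sums at most $\varepsilon^{r-1}$.

## 3 Leverage Expansion of the Posterior (LEP)

We call a measurable function $\phi$ *admissible* if $|\phi(t)|\le B(1+|t|)^B$. The identity gives the posterior mean, and indicator functions give posterior marginal probabilities. We identify $\mathbb E[\phi(X_l)\mid y]$ by expanding $\mathbb E[\phi(X_l)f(Y)]$ for test functions $f\in C_c^\infty(\mathbb R^m)$. We first develop the two analytic tools, and then present the algorithm and its analysis.

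### 3.1 One-Dimensional Calculus

We use the iterated form of Stein's identity that underlies the cumulant expansions of [15]. Set

$$\mathcal A_j\phi(t)=\frac1{\mu_j(t)}\int_t^{+\infty}\big(\phi(u)-\mathbb E\phi(X_j)\big)\mu_j(u)\,du$$

where $\mu_j(t)>0$. Elsewhere the integral vanishes, and we set $\mathcal A_j\phi(t)=0$.

**Lemma 1.** *Let $\phi$ be admissible and $L\ge2$. For integers $0\le k\le4L$ and $1\le r\le4L$, the function $\mathcal A_j^k\phi$ has polynomial growth and $\|\mathcal A_j^k\phi(X_j)\|_r\le L^{C(k+1)}$.*

*Proof.* Let $\bar q=4L(4L+B)$, $M=B(\bar q+2)^B\le L^C$ and $\varpi(t)=\max(|t|,M)$. Fix $q\le\bar q$. Since $u^{q+2}\mu_j(u)$ is non-increasing beyond $M$,

$$\int_t^\infty u^q\mu_j(u)\,du\le t^{q+1}\mu_j(t)\qquad(t\ge M).$$

Since $\mu_j$ is non-increasing and $2M\mu_j(M)\le1$, it follows that

$$\int_t^\infty\varpi^q\mu_j\le2\varpi(t)^{q+1}\mu_j(t)\quad(t\ge0),\qquad\mathbb E\varpi(X_j)^q\le2M^q.$$

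Hence $|\psi|\le\varpi^q$ implies $|\mathcal A_j\psi|\le6\varpi^{q+1}$; for $t<0$, integrate over $(-\infty,t)$ instead. Thus $|\mathcal A_j^k\phi|\le B2^B6^k\varpi^{k+B}$. The moment bound with $q=r(k+B)$ concludes the proof. ∎

Let $g$ be smooth, with all derivatives of polynomial growth. Integration by parts gives $\mathbb E[\phi g]=\mathbb E\phi\,\mathbb Eg+\mathbb E[(\mathcal A_j\phi)g']$, all functions being evaluated at $X_j$. By iteration,

$$\mathbb E[\phi g]=\sum_{k<r}\mathbb E[\mathcal A_j^k\phi]\,\mathbb E[g^{(k)}]+\mathbb E[(\mathcal A_j^r\phi)\,g^{(r)}].\tag{6}$$

Let $\tau_{j,k}=\mathcal A_j^k\mathrm{id}$ and $c_{j,k}=\mathbb E\tau_{j,k}(X_j)$. The operator $\mathcal A_j$ reverses parity, so $\tau_{j,k}$ is even for odd $k$, and $c_{j,k}=0$ for even $k$. Taking monomials in (6) shows that $k!\,c_{j,k}$ is the cumulant of order $k+1$. In particular, $c_{j,1}=1$, $c_{j,3}=\kappa_j/6$, and $c_{j,k}=0$ when $j>n$ and $k\ge2$.

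### 3.2 A Dimension-Free Integration by Parts

We use two published results. The first is the Hoeffding decomposition [16]. A square-integrable function $T$ of independent variables is an orthogonal sum $\sum_JT_J$, where $T_J$ depends only on the variables indexed by $J$ and is centred in each of them. We say that $T$ has *interaction order at most $d$* if $T_J=0$ for $|J|>d$. This holds for any sum of square-integrable functions of at most $d$ variables each.

The second is the Marcus–Spielman–Srivastava theorem.

**Theorem 1** ([17, Corollary 1.5]). *Under (3), for every integer $r\ge1$ there is a partition $S_1,\dots,S_r$ of $\{1,\dots,N\}$ such that $\|\sum_{j\in S_i}v_jv_j^\top\|\le(r^{-1/2}+\varepsilon^{1/2})^2$ for every $i$.*

Our first step controls the inverse of a randomly weighted frame. Its smallest eigenvalue can tend to zero as the dimension grows, but the expected inverse stays bounded.

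**Lemma 2.** *Let $k\ge1$, and let finitely many vectors satisfy $\sum_ju_ju_j^\top\succeq I$ and $\|u_j\|^2\le1/(4k)$. Let $\lambda_j>0$ be independent, with $\mathbb P(\lambda_j\le t)\le\sqrt t$ for all $t>0$. Then $D(\lambda)=(\sum_j\lambda_ju_ju_j^\top)^{-1}$ satisfies*

$$\mathbb E\,D(\lambda)^{\otimes k}\preceq5^kI.$$

*Proof.* The matrix $D(\lambda)^{\otimes k}$ is non-increasing in each $\lambda_j$. We may therefore assume that $\mathbb P(\lambda_j\le t)=\sqrt t$ on $[0,1]$. For $t\in(0,1]$, set $\lambda_j^t=\lambda_j$ if $\lambda_j>t$, and $\lambda_j^t=t/5$ otherwise. Let $\Phi(t)=\mathbb ED(\lambda^t)^{\otimes k}$, so that $\Phi(1)\preceq5^kI$.

For a smooth function $g$,

$$t\frac d{dt}\mathbb Eg(\lambda_j^t)=\sqrt t\,\Big[\tfrac12\big(g(t/5)-g(t)\big)+\tfrac t5\,g'(t/5)\Big].$$

By the product rule, $\Phi'\succeq0$ will follow if the bracket is positive semidefinite when $g$ is $D^{\otimes k}$ as a function of the $j$-th weight, the other weights being fixed and at least $t/5$.

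Let $D_0\preceq(5/t)I$ be the value of $D$ when the $j$-th weight is $t/5$. Put $z=(t/5)^{1/2}D_0^{1/2}u_j$, so that $4k\|z\|^2\le1$. Then

$$g\big(\tfrac t5(1+h)\big)=\big(D_0^{1/2}(I+hzz^\top)^{-1}D_0^{1/2}\big)^{\otimes k}.$$

Diagonalising $zz^\top$, we see that the bracket is congruent to a diagonal matrix whose entries, for $0\le r\le k$, are

$$\tfrac12\big(1-(1+4\|z\|^2)^{-r}\big)-r\|z\|^2\ \ge\ \frac{2r\|z\|^2}{1+4r\|z\|^2}-r\|z\|^2\ \ge\ 0.$$

Thus $\Phi(t)\preceq5^kI$. Let $t\to0$ and apply Fatou's lemma to quadratic forms. ∎

We next write each $X_j$ as a mixture of smooth laws with random widths. In one dimension, mixtures of uniform laws were used for a related purpose in [18].

**Lemma 3.** *Let $k\ge1$ and $8k\varepsilon\le1$. Suppose that $\sum_{j\in S}v_jv_j^\top\succeq\frac12I$, and let $Y_S=\sum_{j\in S}X_jv_j$. For every $f\in C_c^\infty$,*

$$\|\mathbb E\nabla^kf(Y_S)\|^2\le(Ck^3)^k\,\mathbb Ef(Y_S)^2.$$

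*Proof.* Let $q=3k$, and let $\mathsf b_0$ be the $\mathrm{Beta}(q,q)$ density. Let $U$ have density $\mathsf b(t)=2t\,\mathsf b_0(t)$, let $\xi$ be uniform on $(0,1)$, and let $\varsigma$ be a uniform sign, all independent. The density of $\xi U$ is $2\int_t^1\mathsf b_0$, and its values at $t$ and $1-t$ add up to $2$. Hence $\varsigma(1-2\xi U)$ is uniform on $[-1,1]$.

An even unimodal density is a mixture of uniform densities on intervals $[-\Lambda_j,\Lambda_j]$, and here $\mathbb E[1/(2\Lambda_j)]=\mu_j(0+)\le B$. Using independent copies, we may thus write

$$X_j=\varsigma_j\Lambda_j-\varsigma_j\rho_jU_j,\qquad\rho_j=2\Lambda_j\xi_j,\qquad\mathbb P(\rho_j\le t)\le Bt.$$

For $r\le k$, put $h_r=(-1)^r\mathsf b^{(r)}/\mathsf b$. Leibniz's rule gives $|h_r(t)|\le(q/(t(1-t)))^r$. Euler's beta function satisfies $\mathrm B(u,u)\le6\,\mathrm B(u+1,u+1)$ for $u\ge1$, so $\|h_r(U)\|_2\le(18k)^r$. The derivatives of $\mathsf b$ of order less than $k$ vanish at $0$ and $1$. In particular, $\mathbb Eh_r(U)=0$ for $r\ge1$.

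For a smooth function $F$ of $(U_j)_{j\in S}$ and a multi-index $\alpha$ with $|\alpha|=k$, the ordinary partial derivative $F^{(\alpha)}$ therefore satisfies

$$\mathbb EF^{(\alpha)}=\mathbb E\Big[F\prod_jh_{\alpha_j}(U_j)\Big]=\mathbb E\Big[F_{\operatorname{supp}\alpha}\prod_jh_{\alpha_j}(U_j)\Big].$$

At most $2^k$ such multi-indices share a support. By orthogonality of the Hoeffding components,

$$\|\mathbb E\nabla^kF\|^2\le k!\,2^k(18k)^{2k}\,\mathbb EF^2\le(648k^3)^k\,\mathbb EF^2.$$

Apply this to $F=f(Y_S)$, conditionally on the $\sigma$-field $\mathcal F$ generated by $(\varsigma_j,\Lambda_j,\xi_j)_j$. With $\mathsf a=\mathbb E[\nabla^kf(Y_S)\mid\mathcal F]$ and $\Sigma_\rho=\sum_{j\in S}\rho_j^2v_jv_j^\top$, the chain rule yields

$$\langle\mathsf a,\Sigma_\rho^{\otimes k}\mathsf a\rangle\le(648k^3)^k\,\mathbb E[f(Y_S)^2\mid\mathcal F].\tag{7}$$

Lemma 2, with $u_j=\sqrt2v_j$ and $\lambda_j=B^2\rho_j^2$, gives $\mathbb E(\Sigma_\rho^{-1})^{\otimes k}\preceq(10B^2)^kI$. For every deterministic tensor $T$, the Cauchy–Schwarz inequality gives

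$$\langle T,\mathbb E\mathsf a\rangle^2\le\mathbb E\langle T,(\Sigma_\rho^{-1})^{\otimes k}T\rangle\;\mathbb E\langle\mathsf a,\Sigma_\rho^{\otimes k}\mathsf a\rangle.$$

Take $T=\mathbb E\mathsf a$ and use (7). ∎

**Proposition 2.** *Let $d\ge1$, $0\le k\le d$ and $8d\varepsilon\le1$. Let $T$ be a function of $X_1,\dots,X_N$ with values in $(\mathbb R^m)^{\otimes k}$ and interaction order at most $d$. For every $f\in C_c^\infty$,*

$$|\mathbb E\langle T,\nabla^kf(Y)\rangle|\le(Cd^2)^d\,\|T\|_2\,\|f(Y)\|_2.$$

*Proof.* The case $k=0$ is the Cauchy–Schwarz inequality. Otherwise, apply Theorem 1 with $r=8d$. Each part of the partition then has norm at most $1/(2d)$.

Group the components $T_J$ according to the set of parts that $J$ meets. There are at most $2^{8d}$ groups, and the sum $T'$ of any group satisfies $\|T'\|_2\le\|T\|_2$. It depends only on the variables in at most $d$ parts. The complement $S$ of these parts satisfies the hypothesis of Lemma 3. Condition on the variables outside $S$, which fixes $T'$, and apply Lemma 3 to a translate of $f$. This gives

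$$|\mathbb E\langle T',\nabla^kf(Y)\rangle|\le(Ck^3)^{k/2}\|T'\|_2\|f(Y)\|_2.$$

It remains to sum over the groups. ∎

### 3.3 Proposed Algorithm

Fix an admissible $\phi$ and a pixel $l$.

**Definition 1** (Diagram). A *diagram* $G$ is a connected multigraph with a root $o$, in which loops are allowed. Its vertices may also carry *data legs* and *derivative legs*. The degree of a vertex counts edge ends and legs, and every vertex other than $o$ has even degree at least $4$. The *order* of $G$ is

$$t=\deg o+\sum_{a\ne o}(\deg a-2).$$

Since $\deg a\le2(\deg a-2)$ for $a\neq o$, the total degree is at most $2t$. By connectedness, there are at most $t$ legs.

Label the root by $j_o=l$ and each other vertex by $j_a\in\{1,\dots,N\}$. The root has weight $\mathbb E\mathcal A_l^{\deg o}\phi(X_l)$, and a vertex $a\ne o$ has weight $c_{j_a,\deg a-1}$. In a *marked* diagram, the expectation is omitted from one weight, which becomes $\mathcal A_l^{\deg o}\phi(X_l)$ or $\tau_{j_a,\deg a-1}(X_{j_a})$. Define

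$$T_G=\sum_{\text{labels}}\ \prod_a\text{weight}(a)\prod_{\text{edges }ab}R_{j_aj_b}\prod_{\text{data legs}}Z_{j_a}\bigotimes_{\text{derivative legs}}v_{j_a},\tag{8}$$

where each leg uses the label of its vertex. If $G$ has $k$ derivative legs, we write $G(f)=\mathbb E\langle T_G,\nabla^kf(Y)\rangle$.

Let $g$ be a polynomial, let $h\in C_c^\infty$, and let $r\ge3$ be odd. Expanding $\mathbb E[Z_igh]=\sum_jR_{ij}\mathbb E[X_jgh]$ by (6) and using (4), we obtain

$$\begin{aligned}\mathbb E[g\,\partial_ih]={}&\mathbb E[Z_igh]-\mathbb E[h\,\partial_ig]-\sum_{\substack{3\le k<r\\k\text{ odd}}}\sum_jR_{ij}c_{j,k}\,\mathbb E[\partial_j^k(gh)]\\&-\sum_jR_{ij}\,\mathbb E[\tau_{j,r}(X_j)\,\partial_j^r(gh)].\end{aligned}\tag{9}$$

Apply (9) to one derivative leg of an unmarked diagram. Here $g$ is the product of the data legs, and $h$ is the derivative of $f$ given by the other derivative legs. The first three terms correspond to three moves.

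- **(M1)** The leg becomes a data leg.
- **(M2)** The leg is joined to a data leg to form an edge, and the sign changes.
- **(M3)** The leg becomes an edge to a new vertex, and the sign changes. The new vertex has $k$ further numbered half-edges, with $k\ge3$ odd. Each of them either becomes a derivative leg or is joined to a distinct data leg.

Moves (M1) and (M2) preserve the order and remove a derivative leg. Move (M3) raises the order by $k-1$. The last term of (9) is (M3) with the new vertex marked.

Summing (8) directly would be costly, so we cut cycles with random probes, as in stochastic trace estimation [19]. Let $G$ be unmarked and without derivative legs. Only labels $j_a\le n$ contribute to $T_G$. Choose a spanning tree. For each edge $e=ab$ outside it, replace $R_{j_aj_b}$ by $\zeta^e_{j_a}\zeta^e_{j_b}$, where the $\zeta^e\sim\mathcal N(0,R)$ are independent of each other and of $(x,y)$. The result $\widetilde T_G$ satisfies $\mathbb E[\widetilde T_G\mid y]=T_G$.

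An *operation* will mean a product by $A$ or $W$, a pointwise sum or product of vectors, or the draw of a standard Gaussian vector. The scalar weights are regarded as tabulated. A probe is obtained as $W(Ag_1+\sigma g_2)$, with $g_1,g_2$ standard Gaussian.

To evaluate $\widetilde T_G$, proceed from the leaves of the tree to its root. At each vertex, multiply pointwise its weight, its data legs, its probes, and $R$ times the vector of each child. This yields $\widetilde T_G$ for all pixels $l$ at once in $O(t+1)$ operations.

> **Algorithm 1** LEP with truncation order $L\ge2$ and $J$ repetitions
>
> 1. **Initialise** a list with the $L$ diagrams made of a root with $k$ derivative legs, $0\le k<L$, each with sign $+$.
> 2. **While** some diagram has a derivative leg, replace it by all outcomes of (M1)–(M3) on its oldest such leg. Discard the outcomes of order $L$ or more.
> 3. **For** $J$ independent draws of the probes, compute $\sum_G\pm\widetilde T_G$ over the final list.
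> 4. **Return** the average $\widehat\phi\in\mathbb R^n$.

Step 2 terminates, and it depends neither on $K$ nor on $y$. Let $Q_{t,l}$ and $\widetilde Q_{t,l}$ be the signed sums of $T_G$ and $\widetilde T_G$ over the final diagrams of order $t$. They do not depend on $L>t$, and $Q_{t,l}$ is a polynomial in $Z$ of degree at most $t$.

### 3.4 Error Analysis

**Lemma 4.** *Algorithm 1 generates at most $L^{CL}$ diagrams. There is a list $\mathcal R$ of at most $L^{CL}$ marked diagrams, of order $L$ or $L+1$, such that for every $f\in C_c^\infty$,*

$$\mathbb E\Big[\Big(\phi(X_l)-\sum_{t<L}Q_{t,l}\Big)f(Y)\Big]=\sum_{G\in\mathcal R}\pm G(f).\tag{10}$$

*The only diagram in $\mathcal R$ with a marked root is the root with $L$ derivative legs.*

*Proof.* Expand $\mathbb E[\phi(X_l)f(Y)]$ by (6) with $r=L$. This gives the initial list and the marked root. Whenever Step 2 treats a diagram of order $t<L$, use (9) with the least odd $r$ such that $t+r-1\ge L$. Then $r\ge3$, and the unmarked terms are exactly those kept by the algorithm. Add the marked terms to $\mathcal R$. This proves (10).

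Each diagram encountered is specified by the degree of its root, one choice for each treated leg, and one choice for each new half-edge. Its total degree is at most $2L+2$. There are thus at most $4L+5$ choices, each with at most $2L+3$ options. ∎

The next lemma refines the graph-sum bound of [20] by keeping track of the leverage. As in that work, we write the sum as a product of operators. The cycle rank $\nu=|\text{edges}|-|\text{vertices}|+1$ of a connected rooted multigraph satisfies

$$2\nu=\deg o+\sum_{a\ne o}(\deg a-2).\tag{11}$$

**Lemma 5.** *Consider a connected rooted multigraph without legs, with at least one edge and with all degrees even. If $|\theta_a(j)|\le1$ for all $a$ and $j$, then for every $l\le N$,*

$$\Big|\sum_{\text{labels},\ j_o=l}\ \prod_a\theta_a(j_a)\prod_{\text{edges }ab}R_{j_aj_b}\Big|\le R_{ll}\,\varepsilon^{\nu-1}.$$

*Proof.* Even degrees exclude bridges. Each block is therefore a loop, a bundle of at least two parallel edges, or a 2-connected loopless multigraph. We first prove the bound for a single block with any root. For a loop it is immediate.

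Otherwise, fix an edge $oo'$. The $st$-numbering theorem [21] gives an ordering of the vertices, starting at $o$ and ending at $o'$, in which every other vertex has both an earlier and a later neighbour. Orient the edges forwards, except for the fixed edge, which goes from $o'$ to $o$. Each vertex $a\ne o$ then has $r\ge1$ incoming and $r'\ge1$ outgoing edges. Associate with it the operator $V_{r'}\operatorname{diag}(\theta_a)V_r^\top$, whose norm is at most $\varepsilon^{(\deg a-2)/2}$ by (5).

Up to the factor $\theta_o(l)$, the sum is obtained as follows. Start from $v_l^{\otimes(\deg o-1)}$, apply these operators in order to the tensor factors of the incoming edges, and pair the last remaining factor with $v_l$. By (11) and $\deg o\ge2$, the result has absolute value at most

$$R_{ll}^{(\deg o)/2}\prod_{a\ne o}\varepsilon^{(\deg a-2)/2}\le R_{ll}\,\varepsilon^{\nu-1}.$$

In general, remove the blocks one at a time, beginning with those farthest from the root. A block of cycle rank $\nu'$ multiplies the weight of its attachment vertex, with label $j$, by at most $R_{jj}\varepsilon^{\nu'-1}\le\varepsilon^{\nu'}$. Keep the sharper bound for the last block. The result follows because cycle rank is additive over blocks. ∎

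**Lemma 6.** *Let $G$ be a final diagram or a member of $\mathcal R$, of order $t\ge1$. Then*

$$\|T_G\|_2^2\le L^{CL}R_{ll}\,\varepsilon^{t-1}.$$

*For a final diagram, the same bound holds for $\widetilde T_G$.*

*Proof.* For the marked root, this follows from Lemma 1. In the other cases, $\|T_G\|^2$ is a sum of the form (8) over two copies of $G$. The two roots are identified, and corresponding derivative legs are joined into edges. By (4), each data leg can be replaced by an edge to a new leaf with weight $X_j$. At most $2t+2\le4L$ vertices now have random weights, namely the leaves and the marked vertices.

Expand the expectation of the product of these weights in joint cumulants. This gives at most $L^{CL}$ set partitions. By independence, the cumulant of a class vanishes unless all its labels coincide. We may therefore merge each class into a single vertex, weighted by its cumulant. The cumulant also vanishes if the class contains an odd number of leaves, because $X_j$ is symmetric and the marked weights are even functions.

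Every surviving graph is connected and has even degrees. Before merging, the vertices other than the leaves contribute $2t$ to (11). A class consisting only of leaves has degree at least two, so its contribution is non-negative. Merging vertices into a marked vertex can only increase the contribution. Hence $\nu\ge t$.

A joint cumulant of $r$ variables is at most $r^{2r}$ times the product of their $L^r$ norms. By Lemma 1 and the bound on the total degree, the product of the suprema of all weights is at most $L^{CL}$. Lemma 5 gives the first claim.

For $\widetilde T_G$, first integrate each probe using

$$\mathbb E[\zeta_i\zeta_j\zeta_{i'}\zeta_{j'}]=R_{ij}R_{i'j'}+R_{ii'}R_{jj'}+R_{ij'}R_{ji'}.$$

This produces at most $3^t$ graphs with the same degrees as before. They are connected through the two spanning trees, so the same argument applies. ∎

We can now state the main results.

**Theorem 3.** *There is a constant $C_0$, depending only on $B$, with the following property. Let $K$, $s$ and $\sigma\ge0$ be arbitrary, and let $L\ge2$ satisfy $8(L+2)\varepsilon\le1$. Then, for every admissible $\phi$ and every pixel $l$,*

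$$\mathbb E\Big(\mathbb E[\phi(X_l)\mid y]-\sum_{t<L}Q_{t,l}\Big)^2\le R_{ll}\,\big(L^{C_0}\varepsilon\big)^{L-1}.\tag{12}$$

*Proof.* A diagram $G\in\mathcal R$ has at most $L+1$ legs and one marked vertex. By (4) and (8), $T_G$ has interaction order at most $L+2$. Proposition 2 and Lemma 6 give

$$|G(f)|\le L^{CL}(R_{ll}\varepsilon^{L-1})^{1/2}\|f(Y)\|_2.$$

By Lemma 4, the left-hand side of (10) obeys the same bound with a larger $C$. Since $C_c^\infty$ is dense in $L^2$ of the law of $Y$, duality gives (12). ∎

**Theorem 4.** *There are constants $\varepsilon_0,\gamma>0$, depending only on $B$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $\exp(-\varepsilon^{-\gamma})\le\eta\le1$. Run Algorithm 1 with $J=\lceil1/\eta\rceil$ and with the least $L\ge2$ such that $\varepsilon^{(L-1)/2}\le\eta/2$. Then it uses $O(\eta^{-2})$ operations, and at every pixel*

$$\mathbb E\big(\widehat\phi_l-\mathbb E[\phi(X_l)\mid y]\big)^2\le\eta R_{ll}.$$

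*In particular, for $\phi=\mathrm{id}$, the estimate $s_l\widehat\phi_l$ of $x_l$ exceeds the Bayes risk by at most $\eta s_l^2R_{ll}$.*

*Proof.* By Lemmas 4 and 6, applied with truncation order $t+1$, we may enlarge $C_0$ so that two bounds hold for every $t\ge2$. First, $\|\widetilde Q_{t,l}\|_2^2\le R_{ll}(t^{C_0}\varepsilon)^{t-1}$. Second, one evaluation of all diagrams of order at most $t$ costs at most $t^{C_0(t-1)}$ operations.

Set $\gamma=1/(2C_0)$. If $\varepsilon_0$ is small enough, then

$$L\le2+\frac{2\ln(2/\eta)}{\ln(1/\varepsilon)}\le\varepsilon^{-\gamma}.$$

Thus $t^{C_0}\le\varepsilon^{-1/2}$ for $t\le L$. Theorem 3 applies and bounds the truncation error by $\eta R_{ll}/2$.

The terms of orders $0$ and $1$ involve no probes. For small $\varepsilon_0$, the others satisfy

$$\Big\|\sum_{2\le t<L}\widetilde Q_{t,l}\Big\|_2\le R_{ll}^{1/2}\sum_{t\ge2}\varepsilon^{(t-1)/4}\le(R_{ll}/2)^{1/2}.$$

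After averaging, the probes therefore add a mean squared error of at most $\eta R_{ll}/2$. This error is orthogonal to all functions of $y$, which proves the accuracy claim.

If $L=2$, a repetition costs $O(1)$ operations. Otherwise it costs at most $(L-1)^{C_0(L-2)}\le\varepsilon^{-(L-2)/2}<2/\eta$, by the minimality of $L$. ∎

When $\varepsilon\le(\ln n)^{-2/\gamma}$ and $n$ is large, Theorem 4 reaches any inverse polynomial accuracy in polynomial time.

**Remark 1.** For exponents below one, polynomial estimators cannot in general reach the Bayes risk, so some lower limit on $\eta$ is unavoidable for this method. Take $n=K=s=1$, $\sigma>0$ and a GGD with $p<1$. The density $\rho$ of $y$ is bounded below by $c\exp(-c'|t|^p)$ for some $c,c'>0$. By Krein's criterion, its moment problem is indeterminate. Every $L^2(\rho)$ limit of polynomials then extends to an entire function [22, Chapter 2]. If $\mathbb E[x\mid y]=y+\sigma^2\rho'(y)/\rho(y)$ were such a limit, the entire function $\rho$ would have no zeros. Its order is at most two, so it would be Gaussian by Hadamard's theorem, contradicting the lower bound.

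**Remark 2.** Moment assumptions alone would not suffice in Theorem 3. If the $X_i$ are random signs, a single generic noiseless measurement determines the whole image, however small its leverage.

## 4 Application of LEP

In this section $\phi=\mathrm{id}$ and $\varepsilon\le1/56$. We write $\odot$ for the pointwise product, and

$$H_{3,i}=Z_i^3-3R_{ii}Z_i,\qquad H_{4,i}=Z_i^4-6R_{ii}Z_i^2+3R_{ii}^2.$$

### 4.1 The Bayes Risk

The order of a diagram has the parity of its root degree, so all even orders vanish. Order one gives $Q_1=Z$. Order three has two contributions. A root of degree three gives $c_{l,3}H_{3,l}$, and a root of degree one followed by (M3) gives $-\sum_jR_{lj}c_{j,3}H_{3,j}$. Theorem 3 with $L=5$ thus reads

$$Q_3=\tfrac16(I-R)(\kappa\odot H_3),\qquad\big\|\mathbb E[X_l\mid y]-Z_l-Q_{3,l}\big\|_2^2\le CR_{ll}\,\varepsilon^4.\tag{13}$$

The estimator $Z+Q_3$ needs two Wiener filterings and no probes.

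**Lemma 7.** *For every $u\in\mathbb R^n$,*

$$\mathbb E\Big(\sum_iu_iH_{3,i}\Big)^2=(6+O(\varepsilon))\sum_{i,j}u_iu_jR_{ij}^3.$$

*Moreover, $\sum_iu_iH_{4,i}$ has mean $\sum_{i,j}u_iR_{ij}^4\kappa_j$ and variance at most $C\sum_{i,j}u_iu_jR_{ij}^4$.*

*Proof.* Let $k\in\{3,4\}$ and $T=\sum_iu_iv_i^{\otimes k}$. For $|\alpha|=k$, put $\mathsf t_\alpha=\langle T,\bigotimes_jv_j^{\otimes\alpha_j}\rangle$. The generating function of the Hermite polynomials $\mathrm{He}_r$, together with (3) and (4), gives

$$\sum_iu_iH_{k,i}=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,\mathsf t_\alpha\prod_j\mathrm{He}_{\alpha_j}(X_j),\qquad\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,\mathsf t_\alpha^2=\|T\|^2=\sum_{i,j}u_iu_jR_{ij}^k.$$

We have $\mathbb E\,\mathrm{He}_r(X_j)=0$ for $r=1,2,3$, and $\mathbb E\,\mathrm{He}_4(X_j)=\kappa_j$. Terms with different supports are therefore uncorrelated, and at most three terms share a support. This proves the claims for $k=4$.

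For $k=3$, by (5), the multi-indices with an entry larger than one contribute at most $3\varepsilon\|T\|^2$ to $\|T\|^2$. Their part of the sum has second moment $O(\varepsilon)\|T\|^2$. The remaining, multilinear part has second moment $6(1+O(\varepsilon))\|T\|^2$. ∎

**Theorem 5.** *At every pixel $l$, with $u_i=(I-R)_{li}\,\kappa_i$,*

$$\frac1{s_l^2}\,\mathbb E\big(x_l-\mathbb E[x_l\mid y]\big)^2=1-R_{ll}-\frac16\sum_{i,j=1}^nu_iu_jR_{ij}^3+O(R_{ll}\,\varepsilon^3).\tag{14}$$

*The double sum is non-negative and at most $CR_{ll}\,\varepsilon^2$.*

*Proof.* The double sum is the squared norm of $\kappa_lv_l^{\otimes3}-\sum_iR_{li}\kappa_iv_i^{\otimes3}$. By (4) and (5), this norm is at most $C\varepsilon R_{ll}^{1/2}$. By orthogonality, the left-hand side of (14) equals $1-R_{ll}-\|\mathbb E[X_l\mid y]-Z_l\|_2^2$. Now apply (13) and Lemma 7. ∎

The Wiener filter removes a fraction $R_{ll}$ of the variance at pixel $l$. No estimator multiplies this fraction by more than $1+C\varepsilon^2$.

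### 4.2 Sparse and MAP Estimates

The next bound carries the comparison made in [13] for Gaussian matrices over to deterministic operators and arbitrary sparse estimators.

**Proposition 6.** *If an estimator $\widehat x$ has at most $k$ non-zero entries, then*

$$\sum_ls_l^{-2}\,\mathbb E(x_l-\widehat x_l)^2\ge n-C\varepsilon\sqrt{kn}-Cn\varepsilon^3.$$

*Proof.* Let $\bar X=\mathbb E[X\mid y]$, and let $S$ be the support of $\widehat x$. By orthogonality, the left-hand side is at least $n-\mathbb E\sum_{l\in S}\bar X_l^2$. Moreover,

$$\mathbb E\sum_{l\in S}\bar X_l^2\le2\Big(k\sum_l\mathbb EZ_l^4\Big)^{1/2}+2\,\mathbb E\|\bar X-Z\|^2.$$

Here $\mathbb EZ_l^4=3R_{ll}^2+\sum_j\kappa_jR_{lj}^4\le C\varepsilon^2$. Theorem 3 with $L=3$ bounds the last term by $Cn\varepsilon^3$. ∎

Consider the unsmoothed joint MAP criterion of [1], with exponents restricted to values below one. At a local minimiser, the columns of $K$ indexed by the support of $x$ are linearly independent. Otherwise the criterion would be locally strictly concave along a direction in $\ker K$. Hence $k\le\operatorname{rank}K$.

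For a periodic convolution of rank $\delta n$ and constant $s$, we have $\varepsilon\le\delta$. Such an estimate then removes a fraction at most $C\varepsilon\sqrt\delta$ of the variance, whereas the Wiener filter removes $\varepsilon$. This conclusion does not concern the smoothed criterion used in the experiments of [1].

### 4.3 Unknown Shape Map

**Proposition 7.** *Let the GGD shape map $p\in[p_{\min},p_{\max}]^n$ be random, with any prior, and let $s$ be known. Then, at every pixel $l$,*

$$\Big\|\mathbb E[X_l\mid y]-Z_l-\tfrac16\big[(I-R)(\mathbb E[\kappa\mid y]\odot H_3)\big]_l\Big\|_2^2\le CR_{ll}\,\varepsilon^4.$$

*Proof.* The matrix $R$ does not depend on $p$, and $Z$ and $H_3$ are functions of $y$ alone. Apply (13) conditionally on $p$. Then take the conditional expectation given $y$, which is a contraction in $L^2$. ∎

This covers the Total Variation prior on $p$ used in [1]. To this order, optimal joint recovery amounts to estimating the kurtosis map and inserting it into (13).

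## 5 A Joint Deblurring/Segmentation Example

Consider a periodic $\sqrt n\times\sqrt n$ image with $s\equiv1$ and $\sigma=0$. Let $K$ be the orthogonal projection onto a centred square of $F\times F$ frequencies, where $F\ge3$ is odd. Let $w=\sqrt n/F\ge8$ be the blur width. Then $R=K$ and $\varepsilon=w^{-2}$. Counting quadruples of frequencies with zero sum gives

$$\sum_jR_{ij}^4=\chi\varepsilon^3,\qquad\chi=\Big(\frac23+\frac1{3F^2}\Big)^2\in\Big[\frac49,\frac12\Big].$$

Since $I-R$ is a projection, for every $z\in\mathbb R^n$ we have

$$\sum_{l,i,j}(I-R)_{li}(I-R)_{lj}z_iz_jR_{ij}^3=\varepsilon^3\|z\|^2-\sum_{i,j}z_iz_jR_{ij}^4\ge\tfrac12\varepsilon^3\|z\|^2.\tag{15}$$

For a constant shape, Theorem 5 gives the Bayes risk per pixel

$$1-\varepsilon-\frac{1-\chi}6\,\kappa^2\varepsilon^3+O(\varepsilon^4).$$

In particular, the power of $\varepsilon$ in (12) is attained for $L=3$. The coefficient $(1-\chi)/6$ tends to $5/54$ for large images. For a uniformly random projection of the same rank, the off-diagonal entries contribute negligibly to $\sum_jR_{ij}^4$, and (14) gives $1/6$ instead. The Bayes risk of a blur therefore differs from that of a random operator with the same spectrum.

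Now divide the image into square tiles of side $h$. Each tile independently receives one of two fixed GGD shapes, with equal probabilities. Their kurtoses are $\bar\kappa\pm\Delta$, with $\Delta>0$, and constants below may depend on the two shapes. We compare three risks per pixel:

- $r_{\rm oracle}$ is the Bayes risk when the labels are known;
- $r_{\rm joint}$ is the Bayes risk when they are unknown;
- $r_{\rm flat}$ is the risk of the space-invariant estimator $\widehat X^{\rm flat}=Z+\frac{\bar\kappa}6(I-R)H_3$.

Let $e$ be the smallest achievable probability of mislabelling a given tile.

**Theorem 8.** *As $w\to+\infty$, the difference $r_{\rm flat}-r_{\rm oracle}$ is of exact order $w^{-6}$. Moreover:*

*i) if $h/w^3\to0$, then $e\to1/2$ and $r_{\rm flat}-r_{\rm joint}=o(w^{-6})$;*

*ii) if $h/w^3\to+\infty$, then $e\to0$ and $r_{\rm joint}-r_{\rm oracle}=o(w^{-6})$.*

*Proof.* Write $\kappa=\bar\kappa+\Delta\xi$ with $\xi\in\{\pm1\}^n$, and let $\bar\xi=\mathbb E[\xi\mid y]$. Then

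$$\mathbb E|\bar\xi_i|=1-2e,\qquad\mathbb E|\xi_i-\bar\xi_i|=\mathbb E(1-\bar\xi_i^2)\le4e.$$

Put $\mathcal D(z)=\frac\Delta6(I-R)(z\odot H_3)$. By (13) and Proposition 7, the two Bayes estimators are $\widehat X^{\rm flat}+\mathcal D(\xi)$ and $\widehat X^{\rm flat}+\mathcal D(\bar\xi)$, up to a mean squared error $O(\varepsilon^5)$ per pixel. By orthogonality, each difference of risks in the statement is the mean squared distance per pixel between the corresponding estimators.

Lemma 7 and (15), applied conditionally on $\xi$, show that $n^{-1}\mathbb E\|\mathcal D(\xi)\|^2$ is of exact order $\varepsilon^3$. This proves the first claim. Rosenthal's inequality gives $\mathbb EH_{3,i}^4\le C\varepsilon^6$. Hence, for any random $z\in[-2,2]^n$,

$$n^{-1}\mathbb E\|\mathcal D(z)\|^2\le C\varepsilon^3\max_i(\mathbb E|z_i|)^{1/2}.$$

Taking $z=\bar\xi$ and $z=\xi-\bar\xi$, we see that only the limits of $e$ remain to be proved.

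i) Fix the labels outside a tile $S$, and let the shape $p$ on $S$ vary between its two values. Let $\psi$ be the derivative in $p$ of the standardised log-density. It is even, and it is admissible after enlarging $B$. Since mass and variance do not depend on $p$, we have $\mathbb E\psi(X_i)=\mathbb E[X_i^2\psi(X_i)]=0$. By parity and (6), $\mathbb E\mathcal A_i^k\psi(X_i)=0$ for $k\le3$. Therefore

$$\frac d{dp}\mathbb Ef(Y)=\mathbb E\langle T,\nabla^4f(Y)\rangle,\qquad T=\sum_{i\in S}\mathcal A_i^4\psi(X_i)\,v_i^{\otimes4}.$$

We have $\|T\|_2^2\le C\sum_{i,j\in S}R_{ij}^4\le Ch^2w^{-6}$. Apply Proposition 2 with $d=4$ and $|f|\le1$, and integrate in $p$. The two laws of $y$ are within $Ch/w^3$ in total variation. This bound survives averaging over the other labels, so $1-2e\le Ch/w^3$.

ii) Consider the Hermite moment estimator, of the type studied in [14],

$$\widehat\kappa_S=\frac{w^6}{\chi h^2}\sum_{i\in S}H_{4,i}.$$

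Given the labels, its variance is at most $Cw^6/h^2$ by Lemma 7. If pixels $i$ and $j$ are at periodic offset $(z_1,z_2)$, the Dirichlet kernel satisfies

$$|R_{ij}|\le w^{-2}\min(1,w/|z_1|)\min(1,w/|z_2|).$$

This offset moves at most $h(|z_1|+|z_2|)$ pixels out of $S$. Summing over offsets gives $\sum_{i\in S,\,j\notin S}R_{ij}^4\le Chw^{-5}$. By Lemma 7, the bias of $\widehat\kappa_S$ is then at most $Cw/h$. Thresholding at $\bar\kappa$ and applying Chebyshev's inequality gives $e\le Cw^6/h^2$. ∎

## 6 Conclusions

For space-variant generalised Gaussian priors, including non-log-concave ones, small leverage is enough to describe the Bayes estimator to every order. It also allows this estimator to be computed, up to a stretched-exponentially small error, with a number of Wiener filterings independent of the image size. The operator need not be random and the noise need not be present. At fixed variance, the shape map first affects the risk at third order, through its kurtosis. Under a low-pass blur of width $w$, its spatial variation becomes usable on regions of side $w^3$.

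These results have limits. The guarantees hold on average over data drawn from the model, and the variance map is assumed known. The exponents must stay away from zero. The constants are large and have not been optimised, so we make no numerical claim about the experiments of [1]. Treating an unknown variance map, and reaching the exact Bayes risk at fixed leverage with a non-polynomial method, remain open.
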